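# Reading Slots without Their Mass: From RAM-Net's Readout to Gaussian Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A slot memory can weight each slot by its read probability alone, or by that probability times the slot's accumulated write mass. RAM-Net uses the first rule, while its known connection to softmax attention uses the second. We ask how many slots it costs to omit the mass. Consider dimension $d$, logit range $\lambda$, and error $\varepsilon$. For RAM-Net's update with arbitrary content-based addresses and forgetting, we prove that the optimal slot count $N$ satisfies
$$\log N=(1+o(1))\,\frac d2\log\Big(1+\frac{\lambda^2}{3\sqrt3\,d\,\varepsilon}\Big)$$
as $\varepsilon\to0$, uniformly in $d$ and $\lambda\ge1$. This is the capacity of a Gaussian channel. If the update is replaced by any rule that keeps slots within the range of the values, the optimum in high dimension is $\log N=\Theta(\lambda^2\log(1/\varepsilon))$. With the mass, $\log N=O(\lambda+\log(1/\varepsilon))$ is known to suffice. Omitting one scalar per slot from the readout therefore turns a polynomial dependence on $1/\varepsilon$ into an exponential one.

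## 1 Introduction

Slot memories replace a growing KV cache with a fixed number of recurrent averages. In RAM-Net (Xiao et al., 2026a), keys decide where values are written, and queries decide which slots are read. Xiao et al. (2026b) prove that the overlap of circular read and write addresses locally approximates the exponential kernel, and they use this fact to migrate pretrained Transformers. Passing from the kernel to attention outputs gives a **mass-aware readout**, which reweights every slot by its total write mass. RAM-Net itself uses a **mass-free readout**. Their experiments compare the two rules, but their approximation result covers only the first. Can the mass-free readout approximate softmax attention, and how many slots does it need?

We first show that the circular construction does not transfer. Without the mass, it attends with the query minus the mean key, so its error has the same order as the signal. We then optimize over all address maps. Repeating a token forces the slots read by a query to agree about its logits up to variance about $3\sqrt3\,\varepsilon$. A slot address must therefore describe the query to that accuracy. This gives a channel-capacity lower bound, and a Gaussian codebook attains it with the same leading constant.

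We next ask whether a better update could remove the cost. Allowing arbitrary bounded slot states improves the factor $1/\varepsilon$ in the exponent to $\log(1/\varepsilon)$, but the factor $\lambda^2$ remains. At the standard scale $\lambda=\sqrt d$ and a small constant error, every mass-free memory needs $e^{\Omega(d)}$ slots, whereas $e^{O(\sqrt d)}$ mass-aware slots suffice.

## 2 Background

We treat attention as a predictor that is built from a context and then evaluated at a query. Logarithms are natural, norms of vectors are Euclidean, and $L=\log(1/\varepsilon)$.

### 2.1 Softmax Attention: The Target Predictor

A context is a sequence of tokens $(k_j,v_j)_{j\le t}$ with $k_j\in\mathbb R^d$, $\|k_j\|\le1$, and $v_j\in[0,1]$. Vector values are treated coordinatewise. We absorb the temperature into the query and assume $\|q\|\le\lambda$, where $\lambda\ge1$. The target is
$$f_t(q)=\sum_{j\le t}\alpha_j(q)v_j,\qquad \alpha_j(q)=\frac{\exp(q^\top k_j)}{\sum_{i\le t}\exp(q^\top k_i)}.$$

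### 2.2 Slot Memories: Mass-Free and Mass-Aware Readouts

A memory has $N$ addresses and a read distribution $r(a\mid q)$ over them. Gated Sparse Update (GSU) maintains a mass and a state at each address:
$$m_t(a)=\rho_t(a)m_{t-1}(a)+w_t(a),\qquad s_t(a)=s_{t-1}(a)+\frac{w_t(a)}{m_t(a)+\epsilon_0}\big(v_t-s_{t-1}(a)\big).\tag{1}$$
Here $s_0=0$, the constants $m_0(a)$ and $\epsilon_0$ are nonnegative, and $0/0=0$. We allow the write weight $w_t(a)\in[0,1]$ and the retention $\rho_t(a)\in[0,1]$ to be arbitrary functions of $(k_t,v_t,a)$.

The memory is **cumulative** if $\rho_t\equiv1$ and $m_0=\epsilon_0=0$. Each state is then a write-weighted mean of values. The two readouts are
$$o_t^{\rm free}=\sum_a r(a\mid q)s_t(a),\qquad o_t^{\rm aware}=\frac{\sum_a r(a\mid q)m_t(a)s_t(a)}{\sum_a r(a\mid q)m_t(a)}.$$

This model includes Product Softmax addressing and RAM-Net's forgetting gate. It also includes Top-$K$ truncation without renormalization, by assigning the discarded read probability to one extra slot that is never written.

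### 2.3 Slot Complexity: Three Classes of Memories

A memory may depend on a random seed that is independent of its inputs. It is **$\varepsilon$-accurate** if $\mathbb E|o_t-f_t(q)|\le\varepsilon$ for every context and query. Deterministic memories are a special case. We compare the least slot counts of $\varepsilon$-accurate memories in three classes:

- $N_{\rm aware}$ uses cumulative updates and the mass-aware readout.
- $N_{\rm GSU}$ uses Eq. (1) and the mass-free readout.
- $N_{\rm any}$ uses the mass-free readout, with $s_t(a)\in[0,1]$ an arbitrary function of the whole context. Its reads may also depend on $t$, which covers RAM-Net's cyclic address shifts (CAPE).

Positive random features (Choromanski et al., 2021) give the baseline
$$N_{\rm aware}\le\lceil4e^{4\lambda}/\varepsilon^2\rceil.\tag{2}$$
Appendix A.6 recalls the calculation.

## 3 The Slot Cost of Mass-Free Readout

Sec. 3.1 computes the bias of the circular construction. Sec. 3.2 derives a constraint that every accurate GSU memory must obey, and Sec. 3.3 turns it into a sharp slot count. Sec. 3.4 removes all restrictions on the update.

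### 3.1 Local Bias under Circular Soft Addressing

The construction of Xiao et al. (2026b) assigns to each address a code $c_a\in\mathbb R^{2U}$. Its $U$ blocks range independently over the vertices of a regular $d_p$-gon on the unit circle, with $d_p\ge4$. Reads and writes are the softmax over $a$ of $\beta c_a^\top q$ and $\beta c_a^\top k_j$, respectively. In this subsection only, the target logits are $\frac{\beta^2}2q^\top k_j$, as in their work.

**Proposition 1 (Query shift).** *Fix a query and a context, and let $\bar k=t^{-1}\sum_jk_j$. As $\beta\to0$, the cumulative circular memory with mass-free readout gives token $j$ the weight*
$$\frac1t\Big[1+\frac{\beta^2}2(q-\bar k)^\top(k_j-\bar k)\Big]+O(\beta^3).$$

The proof is in Appendix A.1. The target weight has the same expansion with $q$ in place of $q-\bar k$. Reducing $\beta$ therefore shrinks the signal and the error at the same rate.

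### 3.2 Read Concentration via Repeated Tokens

The mass-free readout cannot move weight between slots when the context changes. Comparing two very short contexts already makes this expensive.

**Proposition 2 (Three tokens).** *Let $\varepsilon\le10^{-3}$. A cumulative mass-free memory that is $\varepsilon$-accurate on contexts of length at most three satisfies*
$$\log N\ge\tfrac18\min\{d,\lfloor\lambda^2/(225\varepsilon)\rfloor\}.$$

*Proof.* Draw $a\sim r(\cdot\mid q)$, and let $p$ be its state after the tokens $(e_i,1),(-e_i,0)$. The target is $p_0=(1+\tanh q_i)/2$. Repeating the first token changes these numbers to $\phi(p)$ and $\phi(p_0)$, where $\phi(p)=2p/(1+p)$. On $[0,1]$ we have $0\le\phi'\le2$ and $\phi''\le-1/2$. Hence
$$\tfrac14\mathbb E(p-p_0)^2\le\phi(p_0)-\mathbb E\phi(p)+\phi'(p_0)\,\mathbb E(p-p_0)\le3\varepsilon.$$

Let $D$ be the minimum in the statement. Give $q$ independent uniform coordinates $\pm15\sqrt\varepsilon$ in the first $D$ positions, and zeros elsewhere. Since $\tanh x\ge x-x^3/3$ for $x\ge0$, we have $(p_0-1/2)^2\ge48\varepsilon$. The sign of $p-1/2$ thus recovers the sign of $q_i$ with probability at least $3/4$.

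Given the seed, $p$ is a function of $a$. By Fano's inequality, $a$ carries at least $1/8$ nat about each of $D$ independent signs, so $\log N\ge D/8$. ∎

Longer contexts give the optimal constant and also handle forgetting.

**Lemma 1 (Every read slot estimates the logit).** *Consider an $\varepsilon$-accurate mass-free GSU memory and a unit vector $k$. There are labels $Y_k(a)\in[-\infty,\infty]$, depending on the seed and on auxiliary coins but not on the query, with the following property. For every $\|q\|\le\lambda$ and $a\sim r(\cdot\mid q)$, the variable $T=\tanh(Y_k(a)-q^\top k)$ satisfies*
$$|\mathbb ET|\le2\varepsilon,\qquad\mathbb ET^2\le3\sqrt3\,\varepsilon.$$

For a cumulative slot, $Y_k(a)$ is half the log-ratio of its write weights for $k$ and $-k$. Appendix A.2 gives the proof.

### 3.3 Sharp Slot Count via Gaussian Channel Capacity

The capacity of a $d$-dimensional Gaussian channel with total power $\lambda^2$ and noise variance $\sigma^2$ is
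$$\mathcal C(\sigma^2)=\frac d2\log\Big(1+\frac{\lambda^2}{d\sigma^2}\Big).$$

**Theorem 1 (Capacity law for GSU).** *As $\varepsilon\to0$, uniformly over $d\ge1$ and $\lambda\ge1$,*
$$\log N_{\rm GSU}=(1+o(1))\,\mathcal C(3\sqrt3\,\varepsilon).$$
*Cumulative memories attain this rate.*

*Proof sketch.* Apply Lemma 1 to the coordinate vectors and a Gaussian query. One sampled address yields nearly unbiased estimates of all query coordinates, with noise variance at most about $3\sqrt3\,\varepsilon$. Its mutual information with the query is therefore asymptotically at least the capacity. It is also at most $\log N$.

Conversely, a codebook of size about $e^{\mathcal C(\sigma^2)}$ lets the read distribution simulate $c\sim\mathcal N(q,\sigma^2I)$. The slot with code $c$ writes with weight proportional to $\exp(c^\top k-\sigma^2\|k\|^2/2)$. A heat-equation calculation bounds the bias on every context by
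$$\frac{\sigma^2}2\max_{0\le\mu\le1}\mu(1-\mu^2)=\frac{\sigma^2}{3\sqrt3}.$$
Appendices A.3 and A.4 give the full proof. ∎

For fixed $d$ and $\lambda$, the theorem gives $N_{\rm GSU}=\varepsilon^{-d/2+o(1)}$. When $d\gg\lambda^2/\varepsilon$, it gives $\log N_{\rm GSU}\sim\lambda^2/(6\sqrt3\,\varepsilon)$.

### 3.4 Arbitrary Slot Updates via Fourier Growth

Theorem 1 uses both the averaging update and the mass-free readout. The next result isolates the cost of the readout.

**Theorem 2 (Cost under arbitrary updates).** *There are absolute constants $C_1,C_2>0$ such that, for $d\ge3$, $\lambda\ge2$, and $\varepsilon\le1/64$,*
$$C_1\min\{d,\lambda^2L\}\le\log N_{\rm any}\le C_2\lambda^2L.$$
*The lower bound uses only two-token contexts, and it holds for the average error over scaled random sign vectors.*

*Proof sketch.* On two opposite keys, the target is an affine function of $\tanh(q^\top k)$. Its Fourier coefficients remain significant up to a degree of order $L$. Hypercontractivity shows that a convex combination of few bounded slots has too little weight at that degree.

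For the upper bound, we store a truncated inverse heat flow of $f_t$ in each slot. A dimension-free derivative bound keeps these states in $[0,1]$ and permits noise variance of order $1/L$. Appendix A.5 gives the full proof. ∎

## 4 Consequences for Weight Migration

Table 1 compares the three classes.

**Table 1:** Slot counts for $\lambda\ge2$, $\varepsilon\to0$, and $d\gg\lambda^2/\varepsilon$.

| Readout | Update | $\log N$ |
|---|---|---|
| Mass-aware | Cumulative | $O(\lambda+\log(1/\varepsilon))$, by Eq. (2) |
| Mass-free | Arbitrary bounded states | $\Theta(\lambda^2\log(1/\varepsilon))$ |
| Mass-free | GSU | $(1+o(1))\,\lambda^2/(6\sqrt3\,\varepsilon)$ |

**Limits of head-level recovery.** Head-level recovery trains addresses and forgetting to match a teacher head. Both lower bounds already optimize over these parameters, so training cannot close the worst-case gap. The lower bound of Theorem 2 also holds for teachers with rotary embeddings, since rotations at fixed positions can be absorbed into the inputs.

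**Query quantization.** Xiao et al. (2026b) recover key quantization from hard writes and the mass-aware readout. Lemma 1 shows that an accurate mass-free GSU memory must quantize the *query*. In our Gaussian construction, each code acts as a candidate query. Read logits have linear term $c_a^\top q/\sigma^2$, while write logits have linear term $c_a^\top k$. The read concentration thus exceeds the write concentration by a factor of order $1/\varepsilon$.

## 5 Related Work

### 5.1 Slot Memories and Attention Lower Bounds

Efficient Attention (Shen et al., 2021) and the basic form of Latte (Dolga et al., 2024) also mix separately normalized slots using query-only weights, so our lower bounds apply to them. Zheng et al. (2022) write softmax attention as an expectation of normalized random-feature averages under a key-dependent Gaussian mixture. We quantify the cost of making the mixture independent of the keys.

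Existing lower bounds allow readouts that depend on the context. Liberty et al. (2026) and Chen et al. (2026) study general sketches and streaming algorithms, with memory exponents linear in the logit range. Sui et al. (2026) bound the approximation rank of a given attention matrix. Opazo (2026) uses repeated tokens in three-token inputs to prove exponential rank bounds for normalized kernel attention on a minimum-inner-product task. These results do not separate the two readouts. Our lower bounds hold in regimes where normalized kernel attention is far smaller, by Eq. (2).

### 5.2 Communication and Gaussian Smoothing

A mass-free read can be viewed as a one-way message from the query to the context. At constant error, the exponent $\lambda^2$ reflects the familiar quadratic cost of estimating inner products (Indyk and Woodruff, 2003; Alon and Klartag, 2017). Capacity-type bounds are also known for unbiased vector compression (Safaryan et al., 2022). Our contributions are the reduction from attention accuracy with its exact constant, the matching constructions, and the dependence on $\varepsilon$ in both theorems.

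Our use of hypercontractivity follows Gavinsky et al. (2007) and the Fourier-growth viewpoint of Girish et al. (2023). The codebook argument is the importance-sampling truncation of Chatterjee and Diaconis (2018). The tilted weights in Appendix A.4 are those of stochastic localization (Eldan, 2013) with the drift omitted. The differentiation in Appendix A.5 is the replica calculation of spin-glass theory (Talagrand, 2011).

## 6 Conclusion and Limitations

We determine the slot cost of RAM-Net's mass-free readout, with a sharp exponent for GSU and the correct order of the exponent for arbitrary bounded states in high dimension.

The results concern the fidelity of one head before output normalization and gating, and they do not predict perplexity. Theorem 1 is asymptotic, uses unbounded context lengths, and assumes position-independent addresses. The upper bounds use general address maps with dense writes rather than Product Softmax with Top-$K$. The states attaining Theorem 2 are not given by a recurrence, and we have not optimized its constants. The cost of GSU with position-dependent addresses remains open.

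## A Additional Proofs and Analysis

Throughout, $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$.

### A.1 Proof of Proposition 1

Under the uniform distribution on addresses, $c_a$ has mean zero and covariance $I/2$. Hence
$$Nw_j(a)=\exp\big(\beta c_a^\top k_j-\beta^2\|k_j\|^2/4+O(\beta^3)\big).$$
Let $z_j=k_j-\bar k$, and let an overline denote the average over tokens. Expanding the normalization over tokens gives
$$\frac{t\,w_j(a)}{m_t(a)}=1+\beta c_a^\top z_j+\frac{\beta^2}2\Big[(c_a^\top z_j)^2-\overline{(c_a^\top z)^2}\Big]-\frac{\beta^2}4\Big[\|k_j\|^2-\overline{\|k\|^2}\Big]+O(\beta^3).$$

Under the read distribution, $\mathbb Ec_a=\beta q/2+O(\beta^2)$ and $\mathbb Ec_ac_a^\top=I/2+O(\beta)$. Taking expectations and using
$$\|z_j\|^2-\overline{\|z\|^2}-\|k_j\|^2+\overline{\|k\|^2}=-2\bar k^\top z_j$$
proves the claim. ∎

### A.2 GSU Dynamics and the Proof of Lemma 1

Call the tokens $(k,1)$ and $(-k,0)$ positive and negative. Fix $b\in\mathbb R$. Form a context from $\lfloor ne^{2b}\rfloor$ positive tokens, then $n$ negative tokens, then $2\lfloor\sqrt n\rfloor$ positive-negative pairs. As $n\to\infty$, the target tends to $(1+\tanh(q^\top k+b))/2$.

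Fix the seed and a slot, with write weights $w_\pm$ and retentions $\rho_\pm$ for the two tokens. There are three cases.

**No writes.** If $w_+=w_-=0$, the state stays zero. Set $Y_k(a)=-\infty$.

**Writes without forgetting.** If $\rho_+\rho_-=1$, Eq. (1) gives
$$(m_t+\epsilon_0)s_t=(m_{t-1}+\epsilon_0)s_{t-1}+w_tv_t.$$
With $n_\pm$ tokens of each type, the state is $n_+w_+/(n_+w_++n_-w_-+m_0+\epsilon_0)$. It tends to $(1+\tanh(Y_k(a)+b))/2$, where $Y_k(a)=\frac12\log(w_+/w_-)$.

**Writes with forgetting.** If $\rho_+\rho_-<1$, each pair applies to the mass a fixed affine map of slope $\rho_+\rho_-$. The mass before the pairs is $O(n)$. Throughout the last $\lfloor\sqrt n\rfloor$ pairs, it is therefore within $o(1)$ of a two-cycle that does not depend on $b$.

Each of those pairs applies to the state an affine map that is within $o(1)$ of one fixed map, uniformly on $[0,1]$. The slope of that map lies in $[0,1)$, because some write weight is positive. The state thus converges to its fixed point $s^*\in[0,1]$, which does not depend on $b$. Using an independent coin, set $Y_k(a)=+\infty$ with probability $s^*$ and $Y_k(a)=-\infty$ otherwise.

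In every case, the limiting state is the mean over the coin of $(1+\tanh(Y_k(a)+b))/2$. Accuracy and bounded convergence give
$$\big|\mathbb E\tanh(Y_k(a)+b)-\tanh(q^\top k+b)\big|\le2\varepsilon.$$
As $b$ varies, $\mu=\tanh(q^\top k+b)$ covers $(-1,1)$. The addition formula for $\tanh$ turns the last inequality into
$$\Big|\mathbb E\frac T{1+\mu T}\Big|\le\frac{2\varepsilon}{1-\mu^2}.$$
Taking $\mu=0$ bounds $|\mathbb ET|$. For $\mu>0$,
$$2\mu\,\mathbb ET^2\le\mathbb E\Big[\frac T{1-\mu T}-\frac T{1+\mu T}\Big]\le\frac{4\varepsilon}{1-\mu^2}.$$
Taking $\mu=1/\sqrt3$ gives $\mathbb ET^2\le3\sqrt3\,\varepsilon$. ∎

### A.3 Gaussian Codebook Construction

Draw $c_1,\dots,c_N$ independently from $\mathcal N(0,(\sigma^2+\lambda^2/d)I)$. Let $\ell_q$ be the density of $\mathcal N(q,\sigma^2I)$ relative to this distribution, and set $r(a\mid q)\propto\ell_q(c_a)$.

**Lemma 2.** *Let $0<\eta<1$, $\mathcal C=\mathcal C(\sigma^2)$, and $M=\exp(\mathcal C+2\sqrt{\mathcal C\log(1/\eta)})$. If $N\ge M/\eta^2$, then for every measurable $G:\mathbb R^d\to[0,1]$ and every $\|q\|\le\lambda$,*
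$$\mathbb E\Big|\sum_ar(a\mid q)G(c_a)-\mathbb E_\xi G(q+\sigma\xi)\Big|\le6\eta.$$

*Proof.* Put $\chi=\lambda^2/(d\sigma^2)$. Since $\|q\|^2/\sigma^2\le d\chi$,
$$\log\ell_q(q+\sigma\xi)=\mathcal C-\frac{\|\xi\|^2}2+\frac{\|q/\sigma+\xi\|^2}{2(1+\chi)}\le\mathcal C+W,\qquad W=\frac{2q^\top\xi/\sigma-\chi(\|\xi\|^2-d)}{2(1+\chi)}.$$
For a standard normal $z$ and $y\ge0$, direct integration gives $\mathbb Ee^{xz-y(z^2-1)}\le e^{x^2/2+y^2}$. Hence, for $\theta\ge0$,
$$\log\mathbb Ee^{\theta W}\le\theta^2\frac{d\chi/2+d\chi^2/4}{(1+\chi)^2}\le\theta^2\frac{d\chi}{2(1+\chi)}\le\theta^2\mathcal C.$$
Chernoff's bound gives $\Pr[\ell_q(q+\sigma\xi)>M]\le\eta$.

Let $S_G=N^{-1}\sum_a\ell_q(c_a)G(c_a)$, whose mean is $\mathbb EG(q+\sigma\xi)$. The part of $S_G$ with $\ell_q(c_a)\le M$ has variance at most $M/N\le\eta^2$. The remaining part is nonnegative and has mean at most $\eta$. Thus $\mathbb E|S_G-\mathbb ES_G|\le3\eta$.

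The readout equals $S_G/S_1\in[0,1]$, so it differs from $S_G$ by at most $|1-S_1|$. Applying the same estimate to $G\equiv1$ finishes the proof. ∎

### A.4 Full Proof of Theorem 1

Let $\varepsilon$ be sufficiently small and put $\sigma^2=3\sqrt3\,\varepsilon$. All implied constants are absolute.

**Lower bound: choice of query.** Set
$$D=\min\{d,\lfloor\lambda^2\varepsilon^{-5/4}\rfloor\},\qquad\nu=\frac{\lambda^2}{(\sqrt D+2\sqrt L)^2},\qquad u=\frac{\sigma^2}{(1-L^{-2})^2}.$$
Draw $q\sim\mathcal N(0,\nu I_D)$ and pad it with zeros. Gaussian concentration gives $\Pr[\|q\|>\lambda]\le\varepsilon^2$. Draw $a\sim r(\cdot\mid q)$ if $\|q\|\le\lambda$, and use a fixed address otherwise.

Let $\Omega$ collect the seed and the coins of Lemma 1. It is independent of $q$, and the coordinates of $q$ are independent. Therefore
$$\log N\ge I(q;a\mid\Omega)=I(q;a,\Omega)\ge\sum_{i\le D}I\big(q_i;Y_{e_i}(a)\big).\tag{3}$$

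**Lower bound: one coordinate.** Fix $i$ and write $Q=q_i$, $Y=Y_{e_i}(a)$, $X=Y-Q$, and $T=\tanh X$. Let $\mathcal E$ be the event that $\|q\|\le\lambda$ and $|T|\le1/L$. On $\mathcal E$ we have $|X|\le|T|/(1-L^{-2})$ and $|X-T|\le T^2$.

For each $\|q\|\le\lambda$, Lemma 1 gives $\Pr[\mathcal E^c\mid q]\le\sigma^2L^2$ and
$$|\mathbb E[X\mathbf 1_{\mathcal E}\mid q]|\le|\mathbb E[T\mid q]|+(L+1)\mathbb E[T^2\mid q]\le2\sigma^2L.$$
Averaging over $q$, and using Cauchy–Schwarz on the event $\|q\|>\lambda$, we obtain
$$\mathbb E[X^2\mathbf 1_{\mathcal E}]\le u,\qquad\mathbb E[(1+Q^2/\nu)\mathbf 1_{\mathcal E^c}]=O(\varepsilon L^2),\qquad|\mathbb E[QX\mathbf 1_{\mathcal E}]|\le2\sigma^2L\sqrt\nu.\tag{4}$$

Let $\gamma_\nu$ denote the $\mathcal N(0,\nu)$ density. Nonnegativity of relative entropy gives $I(Q;Y)\ge\mathbb E\log[p(Q\mid Y)/\gamma_\nu(Q)]$ for every conditional density $p$ (Barber and Agakov, 2003). Choose $p(x\mid\pm\infty)=\gamma_\nu(x)$ and, for finite $y$,
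$$p(x\mid y)=\gamma_\nu(x)\Big[(1-\varepsilon)\frac{\gamma_u(y-x)}{\gamma_{\nu+u}(y)}+\varepsilon\Big].$$
The log-ratio is always at least $-L$. On $\mathcal E$ it is at least
$$\log(1-\varepsilon)+\frac12\log\Big(1+\frac\nu u\Big)+\frac{Q^2-(\nu/u)X^2+2QX}{2(\nu+u)}.$$

By Eq. (4), $\mathbb E[(Q^2-(\nu/u)X^2)\mathbf 1_{\mathcal E}]\ge-O(\nu\varepsilon L^2)$. Since $\sqrt\nu/(\nu+u)\le1/(2\sigma)$, the cross term costs at most $\sigma L$. The event $\mathcal E^c$ costs $O(\varepsilon L^3)$. Consequently,
$$I(Q;Y)\ge\frac{1-O(\varepsilon L^2)}2\log\Big(1+\frac\nu u\Big)-O(\sqrt\varepsilon L).\tag{5}$$

**Lower bound: uniformity.** Put $\chi=\lambda^2/(D\sigma^2)\ge\varepsilon^{1/4}/(3\sqrt3)$. Then $\sqrt\varepsilon L=o(\log(1+\chi))$. Moreover, $\nu/u=\theta\chi$, where
$$\theta=(1-L^{-2})^2\big(1+2\sqrt{L/D}\big)^{-2}.$$

- If $D\ge L^2$, then $\theta=1-o(1)$ and $\log(1+\theta\chi)\ge\theta\log(1+\chi)$.
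- If $D<L^2$, then $\log(1+\theta\chi)\ge\log(1+\chi)-O(\log L)$ and $\log\chi\ge L/2$.

In both cases, Eqs. (3) and (5) give $\log N\ge(1-o(1))\frac D2\log(1+\chi)$. This is the claim when $D=d$. When $D<d$, we have $\chi=O(\varepsilon^{1/4})$, so the bound equals $(1-o(1))\lambda^2/(2\sigma^2)$. The claim follows because $\mathcal C(\sigma^2)\le\lambda^2/(2\sigma^2)$.

**Upper bound: bias.** Fix a context. For $\tau\ge0$ and $y\in\mathbb R^d$, define a probability vector and two averages by
$$\pi_j\propto\exp(y^\top k_j-\tau\|k_j\|^2/2),\qquad F(\tau,y)=\sum_j\pi_jv_j,\qquad\bar k=\sum_j\pi_jk_j.$$
With $V=\sum_j\pi_j\|k_j\|^2$, differentiation gives
$$\partial_\tau\pi_j=-\tfrac12\pi_j(\|k_j\|^2-V),\qquad\Delta_y\pi_j=\pi_j\big(\|k_j-\bar k\|^2-V+\|\bar k\|^2\big).$$
It follows that
$$\frac d{d\tau}\mathbb EF(\tau,q+\sqrt\tau\xi)=\mathbb E\big(\partial_\tau+\tfrac12\Delta_y\big)F=-\mathbb E\sum_j\pi_jv_j(k_j-\bar k)^\top\bar k.$$

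The sum vanishes if $\bar k=0$. Otherwise, let $\mu=\|\bar k\|$ and $z_j=k_j^\top\bar k/\mu$. The numbers $z_j\in[-1,1]$ have $\pi$-mean $\mu$, and $(z-\mu)_+\le(1-\mu)(1+z)/2$ on $[-1,1]$. Since $v_j\in[0,1]$, the sum has absolute value at most
$$\mu\sum_j\pi_j(z_j-\mu)_+\le\frac{\mu(1-\mu^2)}2\le\frac1{3\sqrt3}.$$
Integrating from $F(0,q)=f_t(q)$ yields
$$|\mathbb EF(\tau,q+\sqrt\tau\xi)-f_t(q)|\le\frac\tau{3\sqrt3}.\tag{6}$$

**Upper bound for $d\ge L$.** Apply Lemma 2 with noise variance $\tau=(1-6\varepsilon)\sigma^2$ and $\eta=\varepsilon^2$. Use cumulative writes
$$w_j(a)=N^{-1}\exp\big(c_a^\top k_j-\tau\|k_j\|^2/2-\|c_a\|\big)\le1/N.\tag{7}$$
Then $s_t(a)=F(\tau,c_a)$. By Eq. (6) and Lemma 2, the error is at most $(1-6\varepsilon)\varepsilon+6\varepsilon^2=\varepsilon$, and
$$\log N\le\mathcal C(\tau)+O\big(\sqrt{\mathcal C(\tau)L}+L\big).$$
Concavity gives $\mathcal C(\tau)\le\mathcal C(\sigma^2)/(1-6\varepsilon)$. Capacity increases with $d$ and $\lambda$, so $\mathcal C(\sigma^2)/L\ge\frac12\log(1+1/(L\sigma^2))\to\infty$. Thus $\log N\le(1+o(1))\mathcal C(\sigma^2)$.

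**Upper bound for $d<L$.** Let $h=\sqrt\varepsilon$ and use the codes $c\in(h\mathbb Z\cap[-\lambda-h,\lambda+h])^d$. The read distribution rounds each coordinate of $q$ to an adjacent grid point, independently and without bias. Writes are cumulative and proportional to $e^{c^\top k_j}$, so slot $c$ stores $f_t(c)$.

Put $\bar k=\sum_j\alpha_j(q)k_j$. Jensen's inequality gives $\alpha_j(c)\le\alpha_j(q)e^{(c-q)^\top(k_j-\bar k)}$. Since $\|k_j-\bar k\|\le2$, Hoeffding's lemma gives $\mathbb E\alpha_j(c)\le e^{\varepsilon/2}\alpha_j(q)$. Both weight vectors sum to one, so the output error is at most $e^{\varepsilon/2}-1\le\varepsilon$. Finally,
$$\log N\le\frac d2\log\frac{25\lambda^2}\varepsilon,\qquad\mathcal C(\sigma^2)\ge\frac d2\log\frac{\lambda^2}{3\sqrt3L\varepsilon}.$$
The ratio of the two right sides tends to one uniformly. ∎

### A.5 Full Proof of Theorem 2

**Lower bound: setup.** Choose positive integers $n\le D\le\min\{d,\lambda^2n\}$. Draw independent uniform $x,y\in\{\pm1\}^D$, and set $q=x/\sqrt n$ and $k=y/\sqrt D$, padded with zeros. Use the context $(k,1),(-k,0)$, and fix a seed with average error at most $\varepsilon$.

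After mapping $[0,1]$ affinely onto $[-1,1]$, the target and the output are
$$g(x,y)=\tanh\frac{x^\top y}{\sqrt{nD}},\qquad h(x,y)=\sum_ar_a(x)\psi_a(y),$$
where $r_a\ge0$, $\sum_ar_a=1$, and $|\psi_a|\le1$. Function norms and inner products use the uniform measure. Since $\|g-h\|_1\le2\varepsilon$ and $|g-h|\le2$, we have $\|g-h\|_2\le2\sqrt\varepsilon$.

Write $x_S=\prod_{i\in S}x_i$, and let $K=\binom Dn^{-1/2}\sum_{|S|=n}x_Sy_S$, which has unit norm. Cauchy–Schwarz and Parseval give
$$|\langle h,K\rangle|\le\binom Dn^{-1/2}\sum_a\Big(\sum_{|S|=n}\widehat r_a(S)^2\Big)^{1/2}.\tag{8}$$

**Lower bound for $L<11$.** Take $n=1$ and $D=\min\{d,\lfloor\lambda^2\rfloor\}$, so that $g=\tanh K$. We have $\mathbb EK^4\le3$ and $z\tanh z\ge z^2/(1+z^2/3)$. By Cauchy–Schwarz,
$$\langle g,K\rangle\ge\frac{(\mathbb EK^2)^2}{\mathbb E[K^2+K^4/3]}\ge\frac12.$$
As $\varepsilon\le1/64$, it follows that $\langle h,K\rangle\ge1/4$.

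The sum in Eq. (8) equals $\mathbb E_a\|\mathbb E[x\mid a]\|$, where $a$ is drawn from the read distribution. By Pinsker's inequality, its square is at most $2\sum_iI(x_i;a)\le2\log N$. Thus $\log N\ge D/32$, which suffices for $L<11$.

**Lower bound for $L\ge11$: the target coefficient.** Let $n$ be the largest odd integer at most $\min\{L/11,d/3\}$. Let $D$ be the largest odd integer at most $\min\{d,\lambda^2n\}$. Then $D\ge3n$ and $D\ge\min\{d,\lambda^2L\}/99$.

By symmetry, $g=\sum_S\widehat g_{|S|}x_Sy_S$. The classical identity $\tanh z=\int_0^\infty\frac{\sin(\omega z)}{\sinh(\pi\omega/2)}d\omega$ gives
$$|\widehat g_n|=\Big|\int_0^\infty\frac{\sin^n\theta\,\cos^{D-n}\theta}{\sinh(\pi\omega/2)}\,d\omega\Big|,\qquad\theta=\frac\omega{\sqrt{nD}}.$$
The numerator is nonnegative for $0\le\theta\le\pi$ and changes sign under $\theta\mapsto\theta+\pi$. This shift multiplies the denominator by at least $e^{\pi^2/2}>100$. The integral is therefore at least $0.99$ times its part over $0\le\theta\le\pi$.

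Restrict further to $n/2\le\omega\le n$. There $\theta\le\sqrt{n/D}\le1$, so $\sin\theta\ge0.8\theta$ and $\cos\theta\ge e^{-\theta^2}$. Hence
$$|\widehat g_n|\ge0.99\cdot\frac n2\cdot\big(0.4\sqrt{n/D}\big)^n\cdot e^{-n}\cdot2e^{-\pi n/2}\ge e^{-4n}(n/D)^{n/2}.$$
Using $\binom Dn\ge(D/n)^n$ and $\varepsilon\le e^{-11n}$, we obtain
$$\Gamma:=|\langle g,K\rangle|=|\widehat g_n|\binom Dn^{1/2}\ge e^{-4n},\qquad\|g-h\|_2<\Gamma/2.\tag{9}$$

**Lower bound for $L\ge11$: counting slots.** Suppose first that $D<e^{12}n$. The kernel $g$ has singular value $|\widehat g_n|$ with multiplicity at least $\binom Dn$, and $h$ has rank at most $N$. The Eckart–Young theorem and Eq. (9) force $N>\frac34\binom Dn\ge\frac34\,3^n\ge2^n$. Thus $\log N\ge e^{-13}D$.

Otherwise, put $\delta=e^{12}n/D\le1$. The Bonami–Beckner inequality states that $\sum_S\delta^{|S|}\widehat r(S)^2\le\|r\|_{1+\delta}^2$ for every real function $r$ on the cube (O'Donnell, 2014). Since $0\le r_a\le1$ and $\sum_a\mathbb Er_a=1$,
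$$\sum_a\|r_a\|_{1+\delta}\le\sum_a(\mathbb Er_a)^{1/(1+\delta)}\le N^\delta.$$
Eqs. (8) and (9) now give
$$\tfrac12e^{-4n}\le|\langle h,K\rangle|\le(n/D)^{n/2}\delta^{-n/2}N^\delta=e^{-6n}N^\delta.$$
Hence $N^\delta\ge e^n$ and $\log N\ge e^{-12}D$. This completes the lower bound.

**Upper bound: derivatives.** We claim that, for every context and every $i\ge0$,
$$|\Delta^i\alpha_j|\le4^i(2i)!\,\alpha_j\quad\text{on }\mathbb R^d.\tag{10}$$
For a function $\phi$ of $p$ token indices, define
$$[\phi]=\sum_{j_1,\dots,j_p}\phi(j_1,\dots,j_p)\,\alpha_{j_1}\cdots\alpha_{j_p}.$$
Since $\nabla\alpha_j=\alpha_j(k_j-\sum_l\alpha_lk_l)$, we have $\nabla[\phi]=[\phi\,b_p]$, where the right side has $p+1$ indices and
$$b_p=k_{j_1}+\dots+k_{j_p}-p\,k_{j_{p+1}},\qquad\|b_p\|\le2p.$$
Thus $\Delta[\phi]=[\phi\,b_p^\top b_{p+1}]$, with $p+2$ indices. Start from $\phi=\mathbf 1\{j_1=j\}$ and iterate $i$ times. The accumulated factor has absolute value at most $\prod_{p=1}^{2i}2p=4^i(2i)!$, which proves Eq. (10).

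**Upper bound: slot states.** Set $n=\lceil\log_2(2/\varepsilon)\rceil$ and $\tau=1/(8n)$, and define
$$\pi_j=\sum_{i<n}\frac{(-\tau/2)^i}{i!}\Delta^i\alpha_j,\qquad G=\sum_j\pi_jv_j.$$
For $1\le i\le n$, Eq. (10) gives
$$\frac{(\tau/2)^i}{i!}|\Delta^i\alpha_j|\le(4\tau i)^i\alpha_j\le2^{-i}\alpha_j.\tag{11}$$
Hence $\pi_j\ge0$. Also $\sum_j\pi_j=1$, because $\sum_j\alpha_j\equiv1$. Therefore $G$ takes values in $[0,1]$.

Let $\Phi(z)=\mathbb Ef_t(q+\sqrt z\xi)$, so that $\Phi^{(i)}(z)=2^{-i}\mathbb E\Delta^if_t(q+\sqrt z\xi)$. Then $\mathbb EG(q+\sqrt\tau\xi)$ is the degree-$(n-1)$ Taylor polynomial of $\Phi$ about $\tau$, evaluated at zero. By Eq. (11) with $i=n$, it differs from $\Phi(0)=f_t(q)$ by at most $2^{-n}\le\varepsilon/2$.

Store $s_t(a)=G(c_a)$, and apply Lemma 2 with noise variance $\tau$ and $\eta=\varepsilon/12$. The memory is $\varepsilon$-accurate. Since $\mathcal C(\tau)\le4n\lambda^2$, it has $\log N=O(\lambda^2L)$. ∎

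### A.6 The Mass-Aware Baseline

We derive Eq. (2) using the features of Choromanski et al. (2021). Draw $c_a\sim\mathcal N(0,\lambda I)$ independently. Use the writes of Eq. (7) with $\tau=\lambda$, and let $r(a\mid q)\propto\exp(c_a^\top q/\lambda+\|c_a\|)$. Then
$$r(a\mid q)w_j(a)\propto\alpha_j(q)B_j(c_a),\qquad B_j(c)=\exp\big(c^\top z_j-\lambda\|z_j\|^2/2\big),\qquad z_j=q/\lambda+k_j.$$
Each $B_j(c_a)$ has mean one and second moment at most $e^{4\lambda}$.

The output is $S_v/S_1$, where $S_v=N^{-1}\sum_{a,j}\alpha_j(q)v_jB_j(c_a)$ and $S_1$ is the same sum with all values equal to one. Therefore
$$\mathbb E|o_t^{\rm aware}-f_t(q)|\le\mathbb E|S_v-f_t(q)|+\mathbb E|S_1-1|\le2e^{2\lambda}/\sqrt N,$$
which is at most $\varepsilon$ for $N\ge4e^{4\lambda}/\varepsilon^2$. ∎
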